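# THE BEST ITERATED-LOGARITHM CONSTANT FOR LOCATING A SYMMETRIC CUSP IN GAUSSIAN NOISE: A THRESHOLD AT THE EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Key Words:** stochastic approximation, nondifferentiable regression function, averaging, law of the iterated logarithm, lower bounds.

## ABSTRACT

Kaniovski and Pflug showed that the Robbins–Monro procedure converges faster than $n^{-1/2}$ when the regression function $g$ has a cusp of exponent $\gamma\in(1/2,1)$ at its root. The residual $g(X_n)$, however, decreases more slowly than at a smooth root. We ask whether the residual at a cusp can be made as small as the error of a sample mean, $\sigma\sqrt{2\ln\ln n/n}$, with the same constant.

For $1/2\le\gamma\le1$ it can. One averaged procedure achieves this almost surely, without knowing $\gamma$, the coefficients of the cusp or $\sigma$. The root is assumed to be unique and to lie in a known interval, and the noise to have a bounded moment of order greater than two.

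For a pure symmetric power observed in Gaussian noise we prove converses, valid for almost every position of the root. No procedure has a constant below one. For $\gamma<1/2$ the best constant is strictly greater than one and at most $2^{1/2-\gamma}$; we do not find its exact value. For every $\gamma<1$, the Robbins–Monro iterate itself has a constant greater than one, whatever deterministic step-sizes are used.

## 1 MOTIVATION AND STATEMENT OF THE PROBLEM

Two technologies, $A$ and $B$, compete for a stream of adopters. In the model of Kaniovski and Pflug [8], an adopter compares the two prices after adding a random term that represents personal taste. If many adopters are almost indifferent, the distribution function of this term grows like $|u|^\gamma$ near zero, with $\gamma<1$. The probability of choosing $A$ then has a cusp where the prices are equal.

Suppose that the producer of $A$ wants to find, by trial and error, the price at which the market splits evenly. The cusp helps, because a small error in the price is easy to detect. It also hurts, because a small error in the price produces a large error in the share. We want to know which effect prevails.

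More generally, we look for the root $\Theta$ of a function $g$ from observations

$$Y_n=g(X_n)+z_n,\qquad n\ge1, \tag{1.1}$$

where the noise $z_n$ has conditional mean zero and its variance near the root is $\sigma^2$. A *procedure* chooses $X_n$ as a measurable function of the earlier observations and reports an estimate $T_n$ after the $n$-th one. It may use independent randomization. The procedure of Robbins and Monro [13] is

$$X_{n+1}=X_n-a_nY_n,\qquad T_n=X_{n+1}. \tag{1.2}$$

We consider roots at which, for some $\alpha_1,\alpha_2>0$ and $0<\gamma\le1$,

$$g(\Theta+x)=g_0(x)(1+o(1))\ \text{ as }x\to0,\qquad g_0(x)=\begin{cases}\alpha_1x^\gamma,&x\ge0,\\-\alpha_2|x|^\gamma,&x<0.\end{cases} \tag{1.3}$$

A procedure will be judged by

$$K(T)=\limsup_{n\to\infty}\frac{|g(T_n)|}{e_n},\qquad e_n=\sigma\sqrt{\frac{2\ln\ln n}{n}}. \tag{1.4}$$

The value $K=1$ means that the residual is as small as the error of the mean of $n$ observations taken at a single point.

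At a differentiable root with positive slope, $K=1$ is attained by (1.2) with $a_n=1/(ng'(\Theta))$, and by its adaptive versions (Lai and Robbins [9]). For $1/2<\gamma<1$ and $a_n=a/n$, it is proved in [8], under further regularity conditions, that $n^{1/(1+\gamma)}(X_n-\Theta)$ has a non-Gaussian limit law. The residual then has order $n^{-\gamma/(1+\gamma)}$, so $K=\infty$.

Other methods are faster. The order $n^{-1/(2\gamma)}$ for the error in the root is known, up to logarithms, from active learning and stochastic convex optimization [2, 12, 17]. The closest work is that of Yu, Banerjee and Ritov [16], who compare their method with [8]. Their bisection by sequential tests does not use $\gamma$ and has error $O((\ln^3n/n)^{1/(2\gamma)})$ with a prescribed probability. They assume sub-Gaussian noise with a known scale, and they prove a minimax lower bound of order $n^{-1/(2\gamma)}$. Their results are non-asymptotic and also cover flat roots and jumps, which we do not treat. Related questions of optimality are studied in [10], which gives an iterated-logarithm lower bound for steps of order at least $1/n$, and in [15], which concerns the failure exponent of a subgradient method. We know of no result giving the best constant at a cusp.

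The question of this paper is: **for which cusps is $K=1$ possible?** For a pure symmetric power in Gaussian noise, the answer is $\gamma\ge1/2$. The left endpoint of the range considered in [8] is thus a true threshold for root finding. We make no claim that the limit law of [8] fails below it.

Theorem 2.1 gives the almost sure order $(\ln\ln n/n)^{1/(2\gamma)}$ at every root of the form (1.3), and $K\le1$ when $\gamma\ge1/2$, under the conditions listed there. Theorem 2.2 gives the converses in the symmetric Gaussian model. Section 3 returns to the market.

Several ingredients are borrowed. Averaging is due to Ruppert [14] and to Polyak and Juditsky [11]. Our pilot search is a variant of the bisections in [16, 17], and the role of the iterated logarithm in sign tests goes back to Farrell [4]. The lower bounds use Chernoff's change of measure [3]. The two-phase construction for $\gamma<1/2$ is modelled on Berlekamp's bound for codes with feedback [1].

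## 2 ALMOST SURE LIMIT THEOREMS AT A CUSP

We first need an exponential inequality, obtained by truncation in the manner of [5].

**Lemma 2.1.** Let $p>2$ and $C_0>0$. There are $\kappa>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $z_1,\dots,z_N$ be martingale differences with $E(|z_i|^p\mid\mathcal F_{i-1})\le C_0$ and conditional variances $\sigma_i^2$. If the $\lambda_i$ are predictable and $|\lambda_i|\le N^{-1/2}\ln N$, then for every real $x$

$$P\Big\{\sum\lambda_iz_i\ge\tfrac12\sum\lambda_i^2\sigma_i^2+x+1\Big\}\le e^{-x}+C_0N^{-\kappa}.$$

**Proof.** Fix $b\in(1/p,1/2)$. Put $\kappa=bp-1$ and $\tilde z_i=z_i\mathbf 1\{|z_i|\le N^b\}$. The probability that $\tilde z_i\ne z_i$ for some $i$ is at most $C_0N^{-\kappa}$. Moreover

$$|E(\tilde z_i\mid\mathcal F_{i-1})|\le C_0N^{-b(p-1)},\qquad|\lambda_i\tilde z_i|\le N^{b-1/2}\ln N.$$

For $|u|\le1$ we have $e^u\le1+u+\frac12u^2(1+|u|)$. Hence, for large $N$,

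$$E(e^{\lambda_i\tilde z_i}\mid\mathcal F_{i-1})\le\exp\{\tfrac12\lambda_i^2\sigma_i^2+\delta_N/N\},$$

where $\delta_N=C_0N^{1/2-b(p-1)}\ln N+C_0^{2/p}N^{b-1/2}\ln^3N$. Since $b(p-1)>1/2$ and $b<1/2$, we have $\delta_N\le1$ for large $N$. Therefore

$$E\exp\Big\{\sum\lambda_i\tilde z_i-\tfrac12\sum\lambda_i^2\sigma_i^2\Big\}\le e,$$

and Markov's inequality applies. ∎

We now describe the procedure, for a root known to lie in $(0,1)$. For $k\ge16$, stage $k$ consists of the observations with $2^k\le n<2^{k+1}$. What is done before stage 16 is immaterial. Put $s_k=\lceil\ln\ln k\rceil$.

*Pilot.* The first $\lfloor2^k/s_k\rfloor$ observations of the stage are used to find a bracket. Begin with $[l,r]=[0,1]$ and $m=\lceil2^k/k^2\rceil$. In each round, take $m$ observations at each of the two points $u<u'$ that trisect $[l,r]$, and set $t_m=\sqrt{s_k\ln k/m}$.

- If the sample mean at $u$ is below $-t_m$, replace $l$ by $u$.
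- Otherwise, if the sample mean at $u'$ is above $t_m$, replace $r$ by $u'$.
- Otherwise, double $m$.

Stop when $m>2^k/s_k^2$ or when the pilot observations run out. Any that remain are taken at $0$ and ignored. Call the final bracket $I_k$ and its length $w_k$.

*Main phase.* For the rest of the stage, start at the midpoint of $I_k$ and use

$$X_{n+1}=\Pi_{I_k}\big(X_n-a^{(k)}Y_n\big),\qquad a^{(k)}=2^{-k/2}w_k, \tag{2.1}$$

where $\Pi_{I_k}$ is the projection on $I_k$.

*Estimate.* For $n$ in stage $k$, let $W_n$ be the set of indices $i\le n$ that belong to the main phases of the stages $k-s_k,\dots,k$. Then $|W_n|\sim n$. Let $\bar T_n$ be the mean, and $M_n$ a median, of the points $X_i$, $i\in W_n$.

**Theorem 2.1.** Suppose that

1. $\Theta\in(0,1)$, the function $g$ is bounded and measurable on $[0,1]$, and $g(x)\operatorname{sgn}(x-\Theta)$ is bounded below by a positive constant outside each neighborhood of $\Theta$;
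2. (1.3) holds with $0<\gamma\le1$;
3. $E(z_n\mid\mathcal F_{n-1})=0$ and $E(|z_n|^p\mid\mathcal F_{n-1})\le C_0$ for some $p>2$, where $\mathcal F_n$ is the history up to observation $n$;
4. $E(z_n^2\mid\mathcal F_{n-1})\le V(X_n)$ for a function $V$ with $\limsup_{x\to\Theta}V(x)\le\sigma^2$, where $\sigma>0$.

Then, with probability one,

$$\limsup_{n\to\infty}\frac1{2\sigma^2\ln\ln n}\sum_{i\in W_n}g_0(X_i-\Theta)^2\le1, \tag{2.2}$$

and the following hold.

a) If $\gamma\ge1/2$, then $K(\bar T)\le1$.

b) For every $\gamma\in(0,1]$, $K(M)\le\sqrt2$.

c) If $\gamma<1/2$ and $\alpha_1=\alpha_2$, there is an estimate $T^*_n$, computed from the same points and from $\gamma$, with $K(T^*)\le2^{1/2-\gamma}$.

Condition 1 makes the root unique but does not require $g$ to be monotone. Condition 2 imposes no rate on the remainder. It allows $\alpha_1\ne\alpha_2$, so that the kink ($\gamma=1$) is included. Conditions 3 and 4 allow the noise to depend on the point of observation. None of the constants in the four conditions is used in computing $\bar T_n$ or $M_n$.

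**Proof.** By conditions 1 and 2 there are $c_1,c_2>0$ such that

$$c_1|x-\Theta|^\gamma\le g(x)\operatorname{sgn}(x-\Theta)\le c_2|x-\Theta|^\gamma,\qquad x\in[0,1]. \tag{2.3}$$

Below, $c$ and $C$ denote positive constants that do not depend on the stage.

*Step 1. The pilot.* Call a sample mean *accurate* if its noise part is at most $t_m/2$ in absolute value. Let $C_1=C_0^{2/p}$, which bounds all the conditional variances. Apply Lemma 2.1, conditionally on the past, with $N=m$ and $\lambda_i=\pm t_m/(2C_1)$. These weights are admissible for large $k$, because $\ln m\ge k/2$. The probability that a given mean is inaccurate is then at most

$$2e\,k^{-s_k/(8C_1)}+2C_0m^{-\kappa}.$$

Stage $k$ computes at most $2k^2$ means, and $s_k\to\infty$. By the Borel–Cantelli lemma, almost surely all means are accurate from some stage on.

Consider such a stage, and let $w$ be the current length of the bracket. A cut is made only at a point where $g$ has the indicated sign and $|g|>t_m/2$. So the bracket always contains $\Theta$. By (2.3), after a cut

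$$w\ge(t_m/2c_2)^{1/\gamma}. \tag{2.4}$$

When $m$ is doubled, we have $g(u)\ge-3t_m/2$ and $g(u')\le3t_m/2$. By (2.3), both $\Theta-u$ and $u'-\Theta$ are then at most $(3t_m/2c_1)^{1/\gamma}$. Hence

$$w\le6(3t_m/2c_1)^{1/\gamma}. \tag{2.5}$$

Each cut multiplies $w$ by $2/3$. By (2.4) and (2.5), there are $O(k)$ rounds with the initial value of $m$ and $O(1)$ rounds with each later value. They use

$$O(2^k/k+2^k/s_k^2)=o(2^k/s_k)$$

observations. For large $k$ the pilot therefore stops because $m>2^k/s_k^2$. Put $L_k=2^kw_k^{2\gamma}$. Then (2.4) and (2.5) give

$$\Theta\in I_k,\qquad c\,s_k^3\ln k\le L_k\le C\,s_k^3\ln k. \tag{2.6}$$

Call a stage *regular* if (2.6) holds. Regularity is decided before the main phase begins, and almost surely all late stages are regular.

*Step 2. A pathwise estimate.* Consider a regular stage $k$. Write $a=a^{(k)}$, $d=a^{1/(1+\gamma)}$ and $x_i=X_i-\Theta$. Then

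$$w_k^{1+\gamma}/a=L_k^{1/2},\qquad2^kd^{2\gamma}=L_k^{1/(1+\gamma)}. \tag{2.7}$$

Let $\phi$ be equal to $g_0$ outside $(-d,d)$ and at $0$, and linear on $[-d,0]$ and on $[0,d]$. This function is increasing and has Lipschitz constant at most $Cd^{\gamma-1}$. It also satisfies

$$\phi^2\le\phi g_0,\qquad g_0^2\le\phi^2+Cd^{2\gamma}. \tag{2.8}$$

Set $\Phi(x)=\int_0^x\phi$. Since $\Theta\in I_k$, the projection in (2.1) does not increase $\Phi$. Thus

$$\Phi(x_{i+1})\le\Phi(x_i)-a\phi(x_i)Y_i+Ca^2d^{\gamma-1}Y_i^2.$$

We have $0\le\Phi(x_i)\le Cw_k^{1+\gamma}$ and $ad^{\gamma-1}=d^{2\gamma}$. Summing over the main phase gives

$$\sum\phi(x_i)Y_i\le Cw_k^{1+\gamma}/a+Cd^{2\gamma}\sum Y_i^2.$$

By Chow's strong law [6, Theorem 2.18], martingale differences with bounded conditional moments of some order greater than one have averages tending to zero. Applied to $z_i^2-\sigma_i^2$, it shows that $\sum_{i\le n}Y_i^2=O(n)$ almost surely. In view of (2.7),

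$$\sum\phi(x_i)Y_i\le O\big(L_k^{1/(1+\gamma)}\big). \tag{2.9}$$

*Step 3. The noise.* Let $\sum_{(k)}$ denote summation over the complete main phases of the regular stages among $k-s_k,\dots,k$. Write $\phi_i$ for $\phi(x_i)$, where $\phi$ is the function belonging to the stage of $i$. Since

$$(s_k+1)(s_k^3\ln k)^{1/(1+\gamma)}=o(\ln k),$$

relations (2.6)–(2.9) yield

$$\sum_{(k)}\phi_iY_i\le o(\ln k),\qquad\sum_{(k)}g_0(x_i)^2\le\sum_{(k)}\phi_i^2+o(\ln k). \tag{2.10}$$

Fix $\beta>1$. Apply Lemma 2.1 with $N=2^{k+1}$ and $x=\beta\ln k$. Take $\lambda_i=-\phi_i/(\beta\sigma^2)$ for the indices occurring in $\sum_{(k)}$, and $\lambda_i=0$ for the others. These weights are predictable. They are admissible for large $k$, because (2.6) gives

$$|\phi_i|\le C\,2^{-k/2}\big(2^{s_k}s_k^3\ln k\big)^{1/2}.$$

For the indices concerned, $x_i\to0$ uniformly as $k\to\infty$. So $\sigma_i^2\le\beta\sigma^2$ for large $k$, by condition 4. The probabilities given by the lemma are summable in $k$. Hence, almost surely for all large $k$,

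$$-\sum_{(k)}\phi_iz_i\le\tfrac12\sum_{(k)}\phi_i^2+\beta\sigma^2(\beta\ln k+1).$$

Add the first inequality of (2.10). By (1.3) and (2.8), $\phi_i\,g(X_i)\ge(1-o(1))\phi_i^2$. We obtain

$$\big(\tfrac12-o(1)\big)\sum_{(k)}\phi_i^2\le(\beta^2\sigma^2+o(1))\ln k.$$

For large $n$ in stage $k$, all indices of $W_n$ occur in $\sum_{(k)}$, and $\ln k\sim\ln\ln n$. Using the second inequality of (2.10) and letting $\beta\downarrow1$, we get (2.2).

*Step 4. The estimates.* By (2.2), the average of $g_0(x_i)^2$ over $W_n$ is at most $(1+o(1))e_n^2$. In each case below we bound $g_0(T_n-\Theta)^2$ by a multiple of this average. Then $T_n\to\Theta$, and (1.3) allows us to pass from $g_0$ to $g$.

If $\gamma\ge1/2$, the function $g_0^2$ is convex, and Jensen's inequality gives a).

At least half of the indices $i\in W_n$ satisfy $g_0(x_i)^2\ge g_0(M_n-\Theta)^2$. This gives b).

For c), put $\nu=1/(2\gamma)>1$ and

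$$F_n(t)=\frac1{|W_n|}\sum_{i\in W_n}|X_i-t|^{2\gamma},\qquad T^*_n=\sup_{0\le t\le1}\big(t-2^{\nu-1}F_n(t)^\nu\big).$$

By subadditivity of $|\cdot|^{2\gamma}$ and convexity of the $\nu$-th power,

$$|t-\Theta|\le(F_n(t)+F_n(\Theta))^\nu\le2^{\nu-1}\big(F_n(t)^\nu+F_n(\Theta)^\nu\big).$$

Thus $T_n^*\le\Theta+2^{\nu-1}F_n(\Theta)^\nu$. Taking $t=\Theta$ in the supremum gives $T_n^*\ge\Theta-2^{\nu-1}F_n(\Theta)^\nu$. Hence $|T_n^*-\Theta|^{2\gamma}\le2^{1-2\gamma}F_n(\Theta)$, which gives c). ∎

**Remark 2.1.** By (2.6), the step-size at time $n$ is $n^{-(1+\gamma)/(2\gamma)}$, up to a power of $\ln\ln n$. For $\gamma<1$ these step-sizes are summable, contrary to the classical requirement $\sum a_n=\infty$. The pilots make this harmless. Summable steps are known to be useful under Hölder growth in deterministic optimization [7].

The exponent $1/2$ entered the proof only through Jensen's inequality, so one might suspect that a better estimate would remove it. The next theorem shows that no procedure can do so. Put $h(x)=\operatorname{sgn}(x)|x|^\gamma$ and

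$$v=\tfrac12\big[(7/8)^{2\gamma}+(9/8)^{2\gamma}\big].$$

For $0<\gamma<1/2$, strict concavity gives $v<1$.

**Theorem 2.2.** Suppose that

1. $g(x)=\alpha h(x-\Theta)$ on the real line, with $\alpha>0$ and $0<\gamma\le1$;
2. the $z_n$ are independent $N(0,\sigma^2)$ variables.

Fix any procedure. It may depend on $\alpha$, $\gamma$ and $\sigma$, but not on $\Theta$. Then, for Lebesgue almost every $\Theta$, the following hold with probability one.

a) $K(T)\ge1$.

b) If $\gamma<1/2$, then $K(T)\ge\big(1-\frac12(1-v)^2\big)^{-1/2}>1$.

c) If $\gamma<1$ and the procedure is (1.2), with deterministic $X_1$ and deterministic $a_n\ge0$, then $K(T)\ge c_\gamma$. Here $c_\gamma>1$ depends only on $\gamma$.

Only the position of the root is unknown here, so the bounds are not a price for adaptation. An exceptional set of roots cannot be avoided, since a constant estimate is perfect at one point. In c) the step-sizes need not be monotone, small or of divergent sum.

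The proof rests on a bound for a finite experiment. In this experiment one chooses points $x_1,\dots,x_N$ sequentially, observes

$$y_i=\rho\,h(x_i-\zeta)+\xi_i, \tag{2.11}$$

and reports an estimate $T$ of $\zeta$. The $\xi_i$ are independent standard normal variables and $0<\rho\le1$. Put $\Lambda=N\rho^2/2$. In case c) the procedures allowed are

$$x_{i+1}=x_i-b_iy_i/\rho,\qquad T=x_{N+1},$$

with arbitrary deterministic $x_1$ and $b_i\ge0$. In cases a) and b) all procedures are allowed.

**Lemma 2.2.** In each of the three cases there are a finite set $Z$ and a number $q>0$, depending only on $\gamma$, such that

$$\max_{\zeta\in Z}P_\zeta\{|T-\zeta|\ge1\}\ge\exp\{-(q+o(1))\Lambda\}\qquad\text{as }\Lambda\to\infty, \tag{2.12}$$

uniformly in $\rho$ and in the procedure. One can take $q=1$ in case a), $q=1-\frac12(1-v)^2$ in case b), and some $q<1$ in case c).

**Proof.** *Cases a) and b).* For $u>0$, the function $h(x+u)-h(x-u)$ is even in $x$ and does not increase with $|x|$. In particular,

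$$0\le h(x+u)-h(x-u)\le2u^\gamma. \tag{2.13}$$

Let $Z=\{\pm7/8,\pm9/8\}$. This set consists of the two *pairs* $\{-7/8,9/8\}$ and $\{-9/8,7/8\}$. In each pair the points are at distance 2.

We claim that for $\gamma<1/2$ and every $x$, the four numbers $h(x-\zeta)$, $\zeta\in Z$, taken with equal weights, have variance at most $v$.

For $|x|\le7/8$, the variance is at most $\frac14\sum_\zeta|x-\zeta|^{2\gamma}$. This function is even and concave on $[-7/8,7/8]$. It is therefore at most its value at zero, which is $v$.

For $|x|\ge7/8$, the range of the four numbers is at most its value at $x=7/8$, which is $2^\gamma+4^{-\gamma}$. So the variance is at most

$$\Big(\frac{2^\gamma+4^{-\gamma}}2\Big)^2\le\Big(\frac{\sqrt2+1/2}2\Big)^{4\gamma}\le\Big(\frac{63}{64}\Big)^\gamma\le v.$$

The first inequality uses concavity of the power $2\gamma$, and the last compares a geometric with an arithmetic mean. The claim follows.

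We now run the given procedure under an auxiliary law $Q$, for which $y_i=\rho\mu_i+\xi_i$. Here $\mu_i$ is a predictable convex combination of the four numbers $h(x_i-\zeta)$. Define the loss

$$\ell(\zeta)=\frac1N\sum_{i\le N}\big(\mu_i-h(x_i-\zeta)\big)^2.$$

We choose the $\mu_i$ so that, on every trajectory, both members of some pair have loss at most $q+O(1/N)$. Put $t=0$ in case a) and $t=1-v$ in case b). Note that $t<1/2$.

For the first $\lfloor tN\rfloor$ steps, let $\mu_i$ be the mean of the four numbers. After these steps, the average of the four accumulated losses is at most $tv$. So for one pair $\{\zeta',\zeta''\}$ the accumulated losses are $\bar\ell+D$ and $\bar\ell-D$, respectively, with $0\le D\le\bar\ell\le tv$. In case a), take either pair, with $\bar\ell=D=0$.

For the remaining steps, put $s=D/(2(1-t))$ and

$$\mu_i=\tfrac{1+s}2\,h(x_i-\zeta')+\tfrac{1-s}2\,h(x_i-\zeta'').$$

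By (2.13), each such step adds at most $(1-s)^2/N$ to the loss of $\zeta'$ and at most $(1+s)^2/N$ to that of $\zeta''$. Up to $O(1/N)$, both final losses are at most

$$\bar\ell+(1-t)(1+s^2)\le1-t(1-v)+\tfrac12t^2=q.$$

Since $|\zeta'-\zeta''|=2$, one member of the pair also satisfies $|T-\zeta|\ge1$.

Under $Q$,

$$\ln\frac{dQ}{dP_\zeta}=\Lambda\,\ell(\zeta)+\rho\sum_i\big(\mu_i-h(x_i-\zeta)\big)\xi_i.$$

By (2.13), $|\mu_i-h(x_i-\zeta)|\le9/4$, so the last term has mean zero and variance at most $11\Lambda$. By Chebyshev's inequality, with $Q$-probability at least $1/2$ it is at most $10\sqrt\Lambda$ for all four values of $\zeta$. Changing the measure gives

$$\sum_{\zeta\in Z}P_\zeta\{|T-\zeta|\ge1\}\ge\tfrac12\exp\{-(q+O(1/N))\Lambda-10\sqrt\Lambda\}.$$

As $N\ge2\Lambda$, this implies (2.12).

*Case c).* We construct two ways for the noise to leave the iterate at distance 1 from the root. Whatever the step-sizes, one of them will be cheap enough.

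Choose $S>0$ so large that the numbers

$$R=(1+(1-\gamma)S)^{1/(1-\gamma)},\qquad\chi=R^{2\gamma}e^{-\gamma S}$$

satisfy $\chi<1$. This is possible because $\gamma<1$. For $\tau\ge0$ and a small $\eta>0$, put

$$\psi_1(\tau)=\big(1+(1-\gamma)\min(\tau,S)\big)^{1/(1-\gamma)},$$

$$\psi_2(\tau)=1-\eta\,\omega(\tau),\qquad\omega(\tau)=\frac\chi{2\gamma}\big(e^{\gamma\min(\tau,S)}-1\big).$$

For small $\eta$, both paths are Lipschitz, equal 1 at zero and take values in $[1/2,R]$.

Let $U_j=\psi_j^\gamma-\psi_j'$ for $j=1,2$. Then $U_1=R^\gamma\mathbf 1\{\tau>S\}$. Direct differentiation gives $2(\gamma\omega-\omega')=U_1^2-\chi$ for $\tau\ne S$. Hence, uniformly in $\tau\ne S$,

$$U_2^2=1-\eta(U_1^2-\chi)+O(\eta^2),$$

$$\eta U_1^2+(1-\eta)U_2^2=1-\eta(1-\chi)+O(\eta^2). \tag{2.14}$$

Fix $\eta$ so that (2.14) is bounded by some $q_0<1$, and fix $q\in(q_0,1)$.

Let $\delta\in(0,1/2]$ be small; it will depend only on $\gamma$. Steps with $b_i=0$ change nothing and may be deleted, which leaves at most $N$ steps. We keep the notation $x_{N+1}$ for the final point. Let $i_0\le N+1$ be the smallest index such that $b_i\le\delta$ for all $i\ge i_0$. For $i\ge i_0$, set $\tau_i=\sum_{l\ge i}b_l$, so that $\tau_{N+1}=0$. For either path $\psi$, define

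$$p_i=\psi(\tau_i),\qquad u_i=p_i^\gamma+\frac{p_{i+1}-p_i}{b_i}.$$

Since $\psi^\gamma$ is Lipschitz, $u_i$ differs by $O(\delta)$ from the average of the corresponding $U$ over $[\tau_{i+1},\tau_i]$. By Jensen's inequality and (2.14), the two values of $u_i^2$, weighted by $\eta$ and $1-\eta$, have mean at most $q_0+O(\delta)$. Fix $\delta$ so that this is at most $q$. Summing over $i$, we find that one of the two paths satisfies

$$\sum_{i\ge i_0}u_i^2\le qN. \tag{2.15}$$

From now on we use that path.

Take $Z=\{-R,R\}$ and choose $\zeta\in Z$ with $|x_1-\zeta|\ge R$. Write $r_i=|x_i-\zeta|$, and let $\Psi$ be the upper tail of the standard normal law. If $i_0=1$, then $r_{i_0}\ge R$. If $i_0>1$, then $x_{i_0}$ is conditionally normal with standard deviation $b_{i_0-1}/\rho\ge\delta$. In both cases

$$P_\zeta\{r_{i_0}\ge R\}\ge\Psi(R/\delta). \tag{2.16}$$

Put $\xi_i'=-\xi_i$ if $x_i\ge\zeta$, and $\xi_i'=\xi_i$ otherwise. Each $\xi_i'$ is standard normal and independent of the past, and

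$$r_{i+1}\ge r_i-b_ir_i^\gamma+b_i\xi_i'/\rho.$$

By concavity, $r^\gamma-p^\gamma\le\gamma p^{\gamma-1}(r-p)$ for $r\ge0$ and $p>0$. Therefore

$$r_{i+1}-p_{i+1}\ge\big(1-b_i\gamma p_i^{\gamma-1}\big)(r_i-p_i)+b_i(\xi_i'/\rho-u_i).$$

The first factor on the right is nonnegative, since $p_i\ge1/2$ and $b_i\le1/2$. Iterating, we obtain on the event $\{r_{i_0}\ge R\}$

$$r_{N+1}-1\ge\sum_{i\ge i_0}\pi_i(\xi_i'/\rho-u_i),$$

with deterministic weights $\pi_i\ge0$. By the Cauchy–Schwarz inequality and (2.15), the conditional probability that this sum is nonnegative is at least $\Psi(\rho\sqrt{qN})$. With (2.16), this gives

$$P_\zeta\{|T-\zeta|\ge1\}\ge\Psi(R/\delta)\,\Psi\big(\sqrt{2q\Lambda}\big),$$

and (2.12) follows. ∎

**Proof of Theorem 2.2.** Take $Z$ and $q$ from Lemma 2.2, and fix $A$ with $0<A<q^{-1/2}$. It suffices to show that $K(T)\ge A$ almost surely, for almost every $\Theta$.

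Put $n_k=(k!)^2$. For $k\ge2$, define $\varepsilon_k$ by

$$\alpha\varepsilon_k^\gamma=A\sigma\sqrt{2\ln k/n_k}.$$

Let $\zeta_2,\zeta_3,\dots$ be independent and uniform on $Z$. For an arbitrary real $\theta$, set

$$\Theta_k=\theta+\sum_{j=2}^k\varepsilon_j\zeta_j,\qquad\Theta=\lim_k\Theta_k.$$

Since $\varepsilon_{k+1}/\varepsilon_k\to0$, we have $|\Theta-\Theta_k|\le C\varepsilon_{k+1}=o(\varepsilon_k)$.

Let $P$ be the joint law of the $\zeta_k$ and the observations when the root is $\Theta$. Let $\tilde P$ be their law when the root is $\Theta_k$ during the block $n_{k-1}<n\le n_k$, where $n_0=0$. By (2.13), the conditional means of the observations under these two laws differ by at most $C\varepsilon_{k+1}^\gamma$ in block $k$. Moreover

$$\sum_kn_k\,\varepsilon_{k+1}^{2\gamma}\le C\sum_k\frac{\ln(k+1)}{(k+1)^2}<\infty.$$

Given the $\zeta_k$, the likelihood ratio of $P$ to $\tilde P$ is a Gaussian exponential martingale. The last bound shows that it is bounded in $L^2$. Hence $P$ is absolutely continuous with respect to $\tilde P$.

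Let $\mathcal G_k$ be generated by the randomization, by $\zeta_2,\dots,\zeta_k$ and by the first $n_k$ observations. Under $\tilde P$, the variable $\zeta_k$ is independent of $\mathcal G_{k-1}$. Condition on $\mathcal G_{k-1}$ and substitute $x=(X-\Theta_{k-1})/\varepsilon_k$ and $y=Y/\sigma$. Block $k$ then becomes the experiment (2.11), with

$$\rho=A\sqrt{2\ln k/n_k},\qquad N=n_k-n_{k-1},\qquad\Lambda\sim A^2\ln k.$$

In case c) the rescaled step-sizes $a_n\sigma\rho/\varepsilon_k$ are deterministic, and the starting point is $\mathcal G_{k-1}$-measurable.

The event $B_k=\{|T_{n_k}-\Theta_k|\ge\varepsilon_k\}$ belongs to $\mathcal G_k$. By Lemma 2.2,

$$\tilde P(B_k\mid\mathcal G_{k-1})\ge|Z|^{-1}k^{-A^2q-o(1)}.$$

These bounds have a divergent sum, because $A^2q<1$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $B_k$ occur $\tilde P$-almost surely, and hence $P$-almost surely. Since $|\Theta-\Theta_k|=o(\varepsilon_k)$ and $\ln\ln n_k\sim\ln k$, it follows that $K(T)\ge A$ with $P$-probability one.

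Let $H$ be the measurable set of roots for which $K(T)<A$ has positive probability. We have shown that, for every $\theta$, the point $\theta+\sum_j\varepsilon_j\zeta_j$ lies in $H$ with probability zero. Integrating over $\theta$ and applying Fubini's theorem shows that $H$ has Lebesgue measure zero. ∎

In the model of Theorem 2.2, let $K^*(\gamma)$ be the infimum of the constants $A$ for which some procedure has $K(T)\le A$ almost surely, for almost every $\Theta\in(0,1)$. The two theorems give the following.

**Corollary 2.1.** One has

$$K^*(\gamma)=1\quad\text{for }\tfrac12\le\gamma\le1,\qquad\qquad1<K^*(\gamma)\le2^{1/2-\gamma}\quad\text{for }0<\gamma<\tfrac12.$$

In the first range, in the same model and for almost every $\Theta\in(0,1)$, with probability one

$$\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{1/(2\gamma)}|\bar T_n-\Theta|=\Big(\frac{2\sigma^2}{\alpha^2}\Big)^{1/(2\gamma)}.$$

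**Remark 2.2.** The same property decides both sides of the threshold. When $|x|^{2\gamma}$ is convex, the mean of the iterates inherits the bound (2.2). When it is strictly concave on each half-line, $v<1$, and four candidate roots are harder to separate than two.

**Remark 2.3.** For a linear regression function, the iterate (1.2) with well-chosen step-sizes already attains the constant one. By Theorem 2.2 c), this fails for every $\gamma<1$. For $1/2\le\gamma<1$, the averaged procedure is thus strictly better than the last iterate under every deterministic choice of step-sizes.

## 3 THE SEARCH FOR THE PARITY PRICE

We return to the two technologies. Let $\Theta\in(0,1)$ be the price of $B$, corrected for quality and unknown to the producer of $A$. When $A$ is offered at the price $x\in[0,1]$, an adopter buys it if $x-\Theta+\xi<0$. The taste terms $\xi$ of successive adopters are independent and have a common continuous distribution function $G$. So $A$ is chosen with probability $f(x)=G(\Theta-x)$.

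As in formula (3.6) of [8], let $G(0)=1/2$, and suppose that for some $d_1,d_2>0$

$$G(u)-\tfrac12\sim d_1u^\gamma,\qquad\tfrac12-G(-u)\sim d_2u^\gamma\qquad\text{as }u\downarrow0.$$

The producer records $Y_n=-1/2$ after a sale and $Y_n=1/2$ otherwise. This is (1.1) with $g=\frac12-f$, with bounded noise and with $V(x)=f(x)(1-f(x))$. The conditions of Theorem 2.1 hold with $\alpha_1=d_2$, $\alpha_2=d_1$ and $\sigma=1/2$. For $1/2\le\gamma\le1$ we conclude that, with probability one,

$$\limsup_{n\to\infty}\sqrt{\frac{2n}{\ln\ln n}}\;\big|f(\bar T_n)-\tfrac12\big|\le1. \tag{3.1}$$

The bound in (3.1) is the one that Khinchin's law gives for the frequency of heads in $n$ tosses of a fair coin. Without knowing $G$, the producer finds a price that splits the market as evenly as the coin would. For $\gamma<1/2$, the median $M_n$ satisfies (3.1) with $\sqrt2$ on the right.

Take $\gamma=2/3$ as an example. In the urn model of [8], when the market share converges to the cusp, its error has order $n^{-3/5}$. The choice probability then differs from $1/2$ by a quantity of order $n^{-2/5}$. In the search above, the error in the price is $O((\ln\ln n/n)^{3/4})$, and the error in the choice probability is $O((\ln\ln n/n)^{1/2})$.

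Theorem 2.2 concerns Gaussian observations, and we do not assert that (3.1) is optimal for binary ones.

The results can also be read as statements about minimizing $F(x)=\alpha|x-\Theta|^{1+\gamma}/(1+\gamma)$ from derivatives observed in Gaussian noise. For $1/2\le\gamma\le1$ and almost every $\Theta\in(0,1)$, Corollary 2.1 gives

$$\limsup_{n\to\infty}\frac{F(\bar T_n)}{e_n^{1+1/\gamma}}=\frac{\alpha^{-1/\gamma}}{1+\gamma}\qquad\text{almost surely}.$$

By Theorem 2.2, no method has a smaller limit on a set of minimizers of positive measure. For growth exponents $1+\gamma$ strictly between $1$ and $3/2$, no method attains the value on the right on such a set.

## 4 CONCLUSIONS

For a symmetric power observed in Gaussian noise, the two effects of a cusp cancel exactly when $1/2\le\gamma\le1$. The best residual is then the same as at a smooth root, constant included, and one procedure attains it throughout this range. Below $1/2$ the order of the residual stays the same, but the best constant is strictly larger. The unaveraged iterate with deterministic step-sizes has a constant greater than one as soon as $\gamma<1$.

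We have not determined $K^*(\gamma)$ for $\gamma<1/2$, nor the best constant for the unaveraged iterate. The lower bounds are not proved for asymmetric cusps or for non-Gaussian noise, and the upper bound assumes a single root. The procedure is designed for the limit theorem, and we make no claim about its performance on samples of moderate size.
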